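\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\op}[2]{|#1\rangle\langle#2|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\KKK}{\mathcal{K}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\QQ}{\mathfrak{F}}
\newcommand{\ntl}{\mathbin{\mathrm{U}}}
\newcommand{\nxt}{\mathrm{X}\,}
\newcommand{\ok}{\mathtt{ok}}
\newcommand{\eps}{\varepsilon}

\title{Faster Fidelity-based Model Checking over\\
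Quantum Markov Chains Away from the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fidelity quantifier of quantum computation tree logic compares a threshold $\tau$ with the minimum fidelity of a super-operator $\EEE$ on a $d$-dimensional system. Xu, Fu, Mei and Deng decide it in time exponential in $d$. We give an exact algorithm whose cost adapts to the margin $\gamma$ between the squared minimum fidelity and $\tau^2$. Suppose that $\tau<1$, that $\gamma>0$, and that the chain is given over an explicit number field. Up to a factor polynomial in the input length, the algorithm takes time $2^{O(d^{1/3}\gamma^{-4/3}\log^2 d)}$ on every chain, whereas the optimal quantum de Finetti theorem gives $2^{O(d^{1/2}\gamma^{-1}\log d)}$. If $\EEE(I)\preceq I$, as for Pauli noise, it takes time $2^{O((1-\tau^2)/\gamma)}$ up to the same factor, so it is polynomial at every fixed margin. The exponent $1/\gamma$ is optimal under the gap exponential time hypothesis. Under the exponential time hypothesis, polynomial time at a fixed margin is impossible for general $\EEE$, and subexponential time is impossible when the margin is unrestricted.
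\end{abstract}

\noindent\textit{Keywords:} Model Checking, Quantum Computation, Minimum Fidelity, Parameterized Complexity

\section{Introduction}

Probabilistic model checking owes much of its success to its low cost: formulas of probabilistic computation tree logic can be checked over a Markov chain in polynomial time~\cite{HaJ89}. Feng, Yu and Ying~\cite{FYY13} carried the approach over to quantum Markov chains (QMCs), whose transitions are weighted by super-operators. Their logic speaks about the probability of an event. It does not say whether the quantum data survive the event.

For that purpose Xu, Fu, Mei and Deng~\cite{XFMD21} introduced a quantum computation tree logic (QCTL) with a fidelity quantifier $\QQ_{\sim\tau}[\phi]$. The path formula $\phi$ determines a super-operator $\EEE$ on a $d$-dimensional space, and the quantifier compares $\tau^2$ with
\[
F=\min_{\ket\psi}\bra\psi\EEE(\op\psi\psi)\ket\psi .
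\]
Their main theorem decides this comparison by real quantifier elimination. Its time bound is exponential in $d$, however far $F$ is from $\tau^2$.

The quantity $F$ is also known as the minimum gate fidelity. Zanardi and Lidar~\cite{ZL04} wrote the objective as the expectation of a two-body operator $M$ in the state $\ket\psi\otimes\ket\psi$. Johnston and Kribs~\cite{JK11} proposed to bound $F$ by symmetric extensions, and computing $F$ is NP-hard~\cite{Joh12}. General results on product states therefore apply. Barak, Kothari and Steurer~\cite{BKS17} obtained time $2^{\tilde O(\sqrt d)}$ for such problems under a perfect completeness promise; see also~\cite{AHR26}. Jeronimo, Wu and Xu~\cite{JWX26} removed the promise by proving an optimal de Finetti theorem. Their theorem approximates $F$ within $\gamma$ in time $2^{O(\sqrt d\,\gamma^{-1}\log d)}$ (Remark~\ref{rem:known}). At a fixed accuracy this is the best earlier bound that we know, even for unital $\EEE$. Polynomial time is known when $M$ has bounded Frobenius norm~\cite{SW15,Mal26,JWX26,BM26}, but that norm is already $d$ for a phase flip on one qubit of the system.

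In this paper, we decide the fidelity quantifier exactly, at a cost governed by the \emph{margin} $\gamma=|F-\tau^2|$ and by $\kappa=\max\{1,\|\EEE(I)\|\}$. Always $1\le\kappa\le d$, and $\kappa=1$ for unital noise. The algorithm is told neither parameter. We assume that the QMC is given over one explicit number field. The time bounds below need $\tau<1$ and $\gamma>0$, and omit a factor polynomial in the input length. Our contributions are the following.
\begin{enumerate}
\item The quantifier is decided in time $2^{O((\kappa-\tau^2)/\gamma)}$. For bounded $\kappa$ and fixed $\gamma$ this is polynomial time, with a degree that depends on neither. For $\kappa=1$ only the relative margin $\gamma/(1-\tau^2)$ matters, which suits thresholds close to $1$.
\item On every QMC it is decided in time $2^{O(d^{1/3}\gamma^{-4/3}\log^2d)}$, and also in time $d^{O(\sqrt\kappa/\gamma)}$. At a fixed margin, the exponent $\sqrt d$ thus drops to $\min\{d^{1/3},\sqrt\kappa\}$, up to logarithms.
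\item The restrictions are needed. Under the exponential time hypothesis (ETH), there is no $2^{o(d)}$ algorithm for unrestricted margins, and no polynomial algorithm at a fixed margin for unrestricted $\kappa$. Under its gap version, the exponent $1/\gamma$ in item~1 is optimal for $\kappa=1$. With no condition on the margin, deciding $\QQ_{\le\tau}$ is complete for the existential theory of the reals.
\end{enumerate}

\paragraph{Organization of the paper}
Section~\ref{S2} fixes notation and lists the standard tools. Sections~\ref{S3} and~\ref{S4} recall the model and the logic. Section~\ref{S5} builds the algorithm and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{S6} proves the lower bounds, and Section~\ref{S7} concludes.

\section{Preliminaries}\label{S2}

Let $\h=\mathbb C^d$ with $d\ge2$, and let $\DDD$ be the set of density operators on $\h$. Kets in $\h$ are unit vectors. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $A\preceq B$ when $B-A$ is positive semidefinite. The second largest eigenvalue of $\rho$, counted with multiplicity, is $\lambda_2(\rho)$. We put $x_+=\max\{x,0\}$. A complex matrix is called rational if its real and imaginary parts are rational.

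All super-operators are completely positive. We write $\EEE=\{E_j\}$ when $\EEE(\rho)=\sum_jE_j\rho E_j^\dag$. The \emph{matrix} of $\EEE$ is $\sum_jE_j\otimes E_j^*$, where $*$ is entrywise conjugation. The map is trace-nonincreasing if $\sum_jE_j^\dag E_j\preceq I$, and unital if $\EEE(I)=I$. Define
\[
f_\EEE(\psi)=\sum_j|\bra\psi E_j\ket\psi|^2,\qquad F(\EEE)=\min_{\ket\psi}f_\EEE(\psi).
\]
For trace-nonincreasing $\EEE$, the number $\sqrt{F(\EEE)}\in[0,1]$ is the minimum fidelity of~\cite{XFMD21}. By joint concavity of fidelity, mixed inputs give nothing smaller.

We use the following standard facts.
\begin{itemize}
\item \emph{Linear algebra.} Determinants over an explicit number field, also of matrices with entries linear in one indeterminate, are computable in polynomial time. The inertia of a rational Hermitian matrix is computable in polynomial time, and its spectral decomposition can be approximated within $2^{-p}$ in time polynomial in its size and in $p$.
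\item \emph{Convex minimization}~\cite[Sect.~4.3]{GLS88}. Let $W$ be convex on $\DDD$, with absolute value and Lipschitz constant at most $C$, and given by an oracle for approximate evaluation. The ellipsoid method finds a rational $\rho\in\DDD$ with $W(\rho)\le\min W+2^{-p}$ in oracle time $\poly(d,\log C,p)$. Exact membership in $\DDD$ is obtained by mixing in a little of $I/d$.
\item \emph{Limited independence}~\cite{ABI86}. In time $\poly(m)$ one can list a multiset of $O(m^2)$ vectors in $\{\pm1\}^m$ such that any four coordinates of a random member are independent and uniform.
\item \emph{Golden--Thompson inequality.} For Hermitian $A$ and $B$, we have $\tr e^{A+B}\le\tr(e^Ae^B)$.
\end{itemize}

\section{Quantum Markov Chain}\label{S3}

\begin{definition}[\cite{FYY13}]
A QMC $(S,Q,L)$ over $\h$ consists of a finite set $S$ of classical states, a super-operator $Q(s,t)$ for each pair of states, and a labelling $L$ of states by sets of atomic propositions. For each $s$, the sum $\sum_tQ(s,t)$ must preserve the trace.
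\end{definition}

The \emph{weight} of a finite path $s_0s_1\cdots s_i$ is $Q(s_{i-1},s_i)\circ\cdots\circ Q(s_0,s_1)$. It is the identity map when $i=0$.

We count bit operations, so the encoding matters. The input lists the matrices of all $Q(s,t)$. The real and imaginary parts of their entries are rational polynomials in one real algebraic number $\chi$, which is specified by its minimal polynomial and an isolating interval. Polynomials are written densely. This is what we mean by an \emph{explicit number field}. Any algebraic data can be put in this form, although the conversion can be expensive if many unrelated algebraic numbers occur. We do not count that conversion.

\begin{example}[Unital noise]\label{ex:unital}
Take a classical Markov chain with transition probabilities $p(s,t)$, and let $Q(s,t)$ be $p(s,t)$ times a unital trace-preserving map. Unitary gates, Pauli noise, dephasing and depolarization are of this kind. We call such a QMC \emph{unital}. The weight of a path sends $I$ to $pI$, where $p$ is the probability of the path.
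\end{example}

\section{Quantum Computation Tree Logic}\label{S4}

\begin{definition}[\cite{XFMD21}]
State formulas $\Phi$ and path formulas $\phi$ are generated by
\[
\Phi::=\mathrm a\mid\neg\Phi\mid\Phi_1\wedge\Phi_2\mid\QQ_{\sim\tau}[\phi],
\qquad
\phi::=\nxt\Phi\mid\Phi_1\ntl^{\le k}\Phi_2\mid\Phi_1\ntl\Phi_2 .
\]
Here $\mathrm a$ is atomic, ${\sim}\in\{<,\le,=,\ge,>,\ne\}$, the threshold $\tau\in[0,1]$ is rational, and $k\in\mathbb N$.
\end{definition}

Atoms and connectives have their usual meaning. Fix a state $s$. A finite path $s_0\cdots s_i$ with $s_0=s$ \emph{witnesses}
\begin{itemize}
\item $\nxt\Phi$, if $i=1$ and $s_1\models\Phi$;
\item $\Phi_1\ntl\Phi_2$, if $s_i\models\Phi_2$ and all earlier states satisfy $\Phi_1\wedge\neg\Phi_2$;
\item $\Phi_1\ntl^{\le k}\Phi_2$, if it witnesses $\Phi_1\ntl\Phi_2$ and $i\le k$.
\end{itemize}
The weights of the witnesses of $\phi$ sum to a trace-nonincreasing super-operator $\Delta(\phi)$~\cite{FYY13,XFMD21}. Then $s\models\QQ_{\sim\tau}[\phi]$ means $F(\Delta(\phi))\sim\tau^2$.

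Thresholds and step bounds are written in binary, and $\ell$ denotes the total length of the QMC and the formula.

\begin{definition}\label{def:par}
For a state $s$ and a formula $\QQ_{\sim\tau}[\phi]$, put
\[
\EEE=\Delta(\phi),\quad F=F(\EEE),\quad \theta=\tau^2,\quad
\gamma=|F-\theta|,\quad \kappa=\max\{1,\|\EEE(I)\|\}.
\]
\end{definition}

Since $\tr\EEE(I)\le d$, we have $\kappa\le d$.

\begin{example}\label{ex:kappa}
In a unital QMC, $\Delta(\phi)(I)$ is a probability times $I$, so $\kappa=1$ for every formula. Resetting the system to a fixed pure state has $\kappa=d$. The IPv4 protocol of~\cite{XFMD21} is not unital. Still, the matrix computed there for $\mathtt{true}\ntl(\ok\vee\mathtt{error})$ gives $\kappa=1+\frac{663552}{14835977}<1.05$.
\end{example}

\section{Model Checking Algorithm}\label{S5}

A formula is checked from its leaves upwards, and only the fidelity quantifiers need work. So fix $s$ and $\QQ_{\sim\tau}[\phi]$, and assume that we know which states satisfy the state subformulas of $\phi$. We keep the notation of Definition~\ref{def:par}, with $\EEE=\{E_j\}$ and $f=f_\EEE$. We first compute $\EEE$, then give three ways to bound $F$, and finally combine them.

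One observation is used twice. For a unit vector $\ket\psi$ let $P_\psi=I-\op\psi\psi$. By Pythagoras,
\begin{equation}\label{eq:flow}
\begin{aligned}
\sum_j\|P_\psi E_j\ket\psi\|^2&=\tr\EEE(\op\psi\psi)-f(\psi)\le1-F,\\
\sum_j\|P_\psi E_j^\dag\ket\psi\|^2&=\bra\psi\EEE(I)\ket\psi-f(\psi)\le\kappa-F.
\end{aligned}
\end{equation}
The first line bounds the weight that $\EEE$ moves out of $\ket\psi$. The second bounds the weight that it moves into $\ket\psi$ from the orthogonal complement.

\subsection{Computing the super-operators of path formulas}

Closed forms for $\Delta(\phi)$ are given in~\cite{XFMD21}, where arithmetic operations are counted. We need a version for bit operations, because a binary step bound can produce exponentially long entries.

\begin{lemma}\label{lem:synth}
In time $\poly(\ell)$ one can build an arithmetic circuit, with constants in $\mathbb Q(\chi,\mathrm i)$, that computes the matrix of $\EEE$. The entries of this matrix can be approximated within $2^{-p}$ in time $\poly(\ell,p)$.
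\end{lemma}
\begin{proof}
For a next formula the matrix is a sum of input matrices. For an until formula, form a block matrix $T$ indexed by $S\times S$. Its $(t,u)$ block is the matrix of $Q(u,t)$ if $u\models\Phi_1\wedge\neg\Phi_2$, the identity if $t=u$ and $u\models\Phi_2$, and zero otherwise. Let $T_{\rm in}$ be the inclusion of block $s$, and let $T_{\rm out}$ add up the blocks of the states satisfying $\Phi_2$. The bounded-until formula has the matrix $T_{\rm out}T^kT_{\rm in}$.

Repeated squaring needs $O(\ell)$ products. Each block of each power of $T$ is the matrix of a trace-nonincreasing map, so its entries have modulus at most $1$. A product therefore enlarges an entrywise error below $1$ by a factor of at most $3|S|d^2$. Working with $p+\poly(\ell)$ bits is enough.

The unbounded case is the limit $k\to\infty$. By Abel's theorem it equals
\[
\lim_{z\uparrow1}\,(1-z)\,T_{\rm out}(I-zT)^{-1}T_{\rm in}.
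\]
Compute each entry as a rational function of $z$ by Cramer's rule, cancel the common power of $1-z$, and substitute $z=1$. This gives the matrix exactly.
\end{proof}

\subsection{Branching on the second eigenvalue}

We relax $f$ to the entanglement fidelity
\[
g(\rho)=\sum_j|\tr(E_j\rho)|^2=\sum_{a,b}\bra a\rho\,\EEE(\op ab)\,\rho\ket b .
\]
The first expression shows that $g$ is convex and that $g(\op\psi\psi)=f(\psi)$. The second shows that $g$ can be evaluated through Lemma~\ref{lem:synth}. The next lemma controls the loss in this relaxation by $\lambda_2(\rho)$ alone, so $\rho$ need not be close to a pure state. The device of averaging over phases is taken from Barnum, Knill and Nielsen~\cite{BKN00}.

\begin{lemma}\label{lem:round}
Every $\rho\in\DDD$ satisfies $F\le g(\rho)+(1+\kappa-2F)\,\lambda_2(\rho)$.
\end{lemma}
\begin{proof}
Let $\rho=\sum_a\lambda_a\op{v_a}{v_a}$ be a spectral decomposition with $\lambda_1\ge\dots\ge\lambda_d$. Take independent uniform phases $z_a$, and form the unit vector $\ket\psi=\sum_az_a\sqrt{\lambda_a}\ket{v_a}$. Then
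\[
\bra\psi E_j\ket\psi=\tr(E_j\rho)+\sum_{a\ne b}z_az_b^*\sqrt{\lambda_a\lambda_b}\,\bra{v_b}E_j\ket{v_a}.
\]
The random variables $1$ and $z_az_b^*$ ($a\ne b$) are orthonormal. With $p_{ab}=\sum_j|\bra{v_b}E_j\ket{v_a}|^2$, we get
\[
F\le\mathbb E f(\psi)=g(\rho)+\sum_{a\ne b}\lambda_a\lambda_b\,p_{ab}.
\]
By the first line of~\eqref{eq:flow}, the terms with $b\ne1$ sum to at most $\lambda_2\sum_a\lambda_a\sum_{b\ne a}p_{ab}\le\lambda_2(1-F)$. By the second line, those with $b=1$ sum to at most $\lambda_2\sum_{a\ne1}p_{a1}\le\lambda_2(\kappa-F)$.
\end{proof}

It remains to find $\rho$ with both $g(\rho)$ and $\lambda_2(\rho)$ small. The second condition is not convex. However, if $\lambda_2(\rho)$ is large, then $\rho$ can be rescaled to look like the identity on a two-dimensional subspace. Every pure state has rank at most one on that subspace, so it lies in one of six half-spaces that stay away from $\rho$. Algorithm~\ref{alg} branches on these half-spaces, and a log-determinant limits the depth. In it, $X,Y,Z$ are the Pauli matrices.

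Progress towards rank one is also measured by potentials in~\cite{BKS17,AHR26}. There the size of the relaxation grows with the number of steps, while here every subproblem is over $d\times d$ matrices. The log-determinant is a familiar surrogate for rank~\cite{FHB03}. It is usually minimized, whereas we maximize it.

\begin{algorithm}[H]
\caption{Searching for a state with a small second eigenvalue.}\label{alg}
\begin{algorithmic}[1]
\Require rationals $c$ and $\eta,\xi\in(0,1]$. Put $\delta=\xi/100$ and call \textsc{Search}$(W_0)$, where
\[
W_0(\rho)=-\ln\det(I+\rho/\delta)+\tfrac{2}{\delta\eta}\,(g(\rho)-c)_+ .
\]
\Function{Search}{$W$}
\State find rational $\rho\in\DDD$ and $y$ with $W(\rho)\le y\le\min_\DDD W+\frac1{500}$;\label{l:min}
\If{$y>1$} \Return \textsf{none};\label{l:prune}
\EndIf
\If{$\lambda_2(\rho)\le\xi$} \Return $\rho$;\label{l:ok}
\EndIf
\State find a rational $d\times2$ matrix $U$ with $0.99I\preceq U^\dag\rho U\preceq1.01I$ and $\delta U^\dag U\preceq0.02I$;\label{l:U}
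\For{$\sigma\in\{\pm X,\pm Y,\pm Z\}$}
\State let $h_\sigma$ be the linear function $\rho'\mapsto\tr[(\frac12I-\sigma)U^\dag\rho'U]$;
\If{\textsc{Search}$(W+(h_\sigma)_+)$ returns a state} \Return that state;
\EndIf
\EndFor
\State \Return \textsf{none}.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg} has recursion depth $O(1/\xi)$. If it returns $\rho$, then $g(\rho)\le c+\eta$ and $\lambda_2(\rho)\le\xi$. If it returns \textup{\textsf{none}}, then $F>c$.
\end{lemma}
\begin{proof}
Line~\ref{l:U} can be carried out. Indeed, let $U_0$ have the columns $\ket{v_1}/\sqrt{\lambda_1}$ and $\ket{v_2}/\sqrt{\lambda_2}$, formed from the top two eigenpairs of $\rho$. Then $U_0^\dag\rho U_0=I$, and $\delta U_0^\dag U_0\preceq0.01I$ because $\lambda_2>\xi$. Round $U_0$ to get $U$.

\emph{Depth.} We claim that each recursive call raises the minimum by a constant:
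\begin{equation}\label{eq:progress}
W(\rho')+h_\sigma(\rho')_+\ge\min W+\tfrac1{100}\qquad\text{for all }\rho'\in\DDD .
\end{equation}
Put $A=\delta I+\rho$ and $A'=\delta I+\rho'$. Let $b_1,\dots,b_d>0$ be the eigenvalues of $A^{-1/2}A'A^{-1/2}$.

Suppose first that all $b_i$ lie in $[\frac45,\frac54]$, that is, $\frac45A\preceq A'\preceq\frac54A$. The conditions on $U$ give
\[
0.77I\preceq(\tfrac45\cdot0.99-0.02)I\preceq U^\dag\rho'U\preceq\tfrac54\cdot1.03\,I\preceq1.29I .
\]
The eigenvalues of $\frac12I-\sigma$ are $\frac32$ and $-\frac12$. Hence $h_\sigma(\rho')\ge\frac32\cdot0.77-\frac12\cdot1.29>\frac12$, and \eqref{eq:progress} holds.

Suppose next that some $b_i$ lies outside $[\frac45,\frac54]$. Every term of the following sum is nonnegative, so
\[
2\ln\det\frac{A+A'}2-\ln\det A-\ln\det A'=\sum_i\ln\frac{(1+b_i)^2}{4b_i}\ge\ln\frac{81}{80}\ge\frac1{81}.
\]
The function $W$ is $-\ln\det(\delta I+\cdot)$ plus a convex function. Therefore
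\[
2\min W\le2W\Big(\frac{\rho+\rho'}2\Big)\le W(\rho)+W(\rho')-\frac1{81}.
\]
By line~\ref{l:min}, $W(\rho')\ge\min W+\frac1{81}-\frac1{500}$, and \eqref{eq:progress} holds again.

Now $\ln\det(I+\rho/\delta)\le\tr\rho/\delta=1/\delta$ on $\DDD$. So $\min W\ge-1/\delta+i/100$ at depth $i$. Line~\ref{l:prune} stops the recursion once $i>100(1+1/\delta)$.

\emph{A state is returned.} It satisfies $\lambda_2(\rho)\le\xi$ and $W_0(\rho)\le W(\rho)\le1$. Thus $\frac2{\delta\eta}(g(\rho)-c)\le1+1/\delta\le2/\delta$, which gives $g(\rho)\le c+\eta$.

\emph{No state is returned.} Assume that $f(\psi)\le c$ for some $\ket\psi$. Then $W_0(\op\psi\psi)<0$. At any branching step, $G=U^\dag\op\psi\psi U$ is a positive semidefinite $2\times2$ matrix with determinant zero. Hence
\[
(\tr XG)^2+(\tr YG)^2+(\tr ZG)^2=(\tr G)^2 .
\]
Some $\sigma$ therefore has $\tr\sigma G\ge\tr G/\sqrt3$, and so $h_\sigma(\op\psi\psi)\le0$. Following such choices gives a branch on which $W(\op\psi\psi)<0$ throughout. This branch is finite and is never stopped by line~\ref{l:prune}, so it ends at line~\ref{l:ok}. The algorithm then returns a state, a contradiction.
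\end{proof}

\paragraph{Complexity}
There are $6^{O(1/\xi)}$ calls. Each $W$ is convex and has $O(1/\xi)$ added terms, each with $\|U\|^2\le2/\xi$. Its absolute value and Lipschitz constant on $\DDD$ are thus bounded by one polynomial in $d$, $|c|$, $1/\xi$ and $1/\eta$. Line~\ref{l:min} is a convex minimization, and line~\ref{l:ok} reads the inertia of $\rho-\xi I$. The same precision serves for all $\rho$ and $U$, so bit lengths do not grow with the depth. The total time is $2^{O(1/\xi)}$ times a polynomial in $\ell$ and the lengths of $c,\eta,\xi$.

\subsection{Bounding the fidelity by an eigenvalue}

Let $\KKK=\{K_j\}$ be any super-operator, with no condition on traces. The Hermitian operator
\[
M_\KKK=\tfrac12\sum_j\big(K_j\otimes K_j^\dag+K_j^\dag\otimes K_j\big)
\]
satisfies $\bra{\psi,\psi}M_\KKK\ket{\psi,\psi}=f_\KKK(\psi)$. For $N\ge2$, let $\mu_N(\KKK)$ be the least eigenvalue of the compression of $M_\KKK\otimes I^{\otimes(N-2)}$ to the symmetric subspace of $\h^{\otimes N}$. The entries of $M_\KKK$ are averages of entries of the matrix of $\KKK$, and the projector onto the symmetric subspace is rational. So $\mu_N(\KKK)$ can be approximated in time $d^{O(N)}$ times a polynomial in the bit lengths involved. Define the $d\times d$ matrix
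\[
\Gamma_\KKK(\psi)=\sum_j\big(P_\psi K_j\ket\psi\big)\big(P_\psi K_j^\dag\ket\psi\big)^{\mathsf T}.
\]

The next lemma is the argmax argument of Jeronimo, Wu and Xu~\cite[Sects.~1.3.1 and~3.1]{JWX26}. They bound its error term using the dimension. We repeat their proof and keep that term, in order to bound it using the Kraus operators.

\begin{lemma}\label{lem:argmax}
$\displaystyle \mu_N(\KKK)\le F(\KKK)\le\mu_N(\KKK)+\frac1{N-1}\max_{\ket\psi}\|\Gamma_\KKK(\psi)\|_1$.
\end{lemma}
\begin{proof}
The first inequality follows by testing on tensor powers. For the second, let $\Psi$ be a symmetric eigenvector for $\mu_N(\KKK)$. Choose $\ket\psi$ to maximize $|\langle\Psi,\psi^{\otimes N}\rangle|$. The maximum is positive, because tensor powers span the symmetric subspace. Rescale $\Psi$ so that $\langle\Psi,\psi^{\otimes N}\rangle=1$. Consider the symmetric bilinear form $\beta(x,y)=\langle\Psi,x\otimes y\otimes\psi^{\otimes(N-2)}\rangle$.

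For a unit vector $x\perp\psi$ and small $z\in\mathbb C$, maximality applied to $\psi+zx$ gives
\[
\Big|1+Nz\,\beta(x,\psi)+\tbinom N2z^2\beta(x,x)+O(|z|^3)\Big|\le(1+|z|^2)^{N/2}.
\]
The phase of $z$ is arbitrary. The first-order terms force $\beta(x,\psi)=0$, and the second-order terms force $|\beta(x,x)|\le1/(N-1)$. From $4\beta(x,y)=\beta(x+y,x+y)-\beta(x-y,x-y)$ and the parallelogram law,
\begin{equation}\label{eq:beta}
|\beta(x,y)|\le\frac1{N-1}\qquad\text{for all unit vectors }x,y\perp\psi .
\end{equation}

Write $K_j\psi=c_j\psi+x_j$ and $K_j^\dag\psi=c_j^*\psi+y_j$ with $x_j,y_j\perp\psi$. The eigenvalue equation yields
\[
\mu_N(\KKK)=\langle\Psi,(M_\KKK\otimes I)\psi^{\otimes N}\rangle
=\sum_j\beta(K_j\psi,K_j^\dag\psi)=f_\KKK(\psi)+\sum_j\beta(x_j,y_j).
\]
The last sum is a linear function of $\Gamma_\KKK(\psi)=\sum_jx_jy_j^{\mathsf T}$. A singular value decomposition writes this matrix as $\sum_i\sigma_iu_iv_i^{\mathsf T}$, with $\sigma_i>0$ and unit vectors $u_i,v_i\perp\psi$. By~\eqref{eq:beta} the sum has modulus at most $\|\Gamma_\KKK(\psi)\|_1/(N-1)$. Finally, $F(\KKK)\le f_\KKK(\psi)$.
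\end{proof}

\begin{corollary}\label{cor:spec}
$\displaystyle \mu_N(\EEE)\le F\le\mu_N(\EEE)+\frac{\sqrt{(1-F)(\kappa-F)}}{N-1}$.
\end{corollary}
\begin{proof}
We have $\|\Gamma_\EEE(\psi)\|_1\le\sum_j\|P_\psi E_j\ket\psi\|\,\|P_\psi E_j^\dag\ket\psi\|$. Apply Cauchy--Schwarz and~\eqref{eq:flow}.
\end{proof}

\begin{example}
The phase-flip channel $\{\sqrt{1-p}\,I,\sqrt p\,Z\}$ has $\kappa=1$ and $F=1-p$. For even $N$, it has $\mu_N=1-p-p/(N-1)$. So the upper bound in Corollary~\ref{cor:spec} can be attained.
\end{example}

\begin{remark}\label{rem:known}
Let $\Sigma$ swap the factors of $\h\otimes\h$. The operator $(\sum_jE_j^\dag\otimes E_j)\Sigma=\sum_j(E_j\otimes I)^\dag\Sigma(E_j\otimes I)$ lies between $-I$ and $I$, so $\|M_\EEE\|\le1$. By~\cite[Thm.~1.1]{JWX26}, the two-site marginal of a state on the symmetric subspace is within $\sqrt{d-1}/(N-1)$, in trace norm, of a mixture of states $\op\psi\psi^{\otimes2}$. Hence $F-\mu_N(\EEE)\le\sqrt{d-1}/(N-1)$. This gives the earlier time bound quoted in the introduction.
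\end{remark}

\subsection{Splitting a general super-operator}

When $\kappa$ is close to $d$, neither method improves on that bound. But $\EEE(I)$ has trace at most $d$, so it has few large eigenvalues. We split the Kraus operators accordingly. One part has a small error term in Lemma~\ref{lem:argmax}. The other part has so few possible expectation vectors that we can list them.

Enumerating expectation vectors is the strategy of~\cite{SW15,BH15}, and other spectral truncations appear in~\cite{JWX26,BM26}. Our list comes from matrix multiplicative weights, in the spirit of the mirror descent covers of~\cite{DJR22}.

\begin{lemma}\label{lem:cover}
Let $q\ge1$ and $\eps\in(0,1]$ be rational. Let $B_1,\dots,B_r$ with $r\le d^2$ be rational matrices such that $\sum_jB_j^\dag B_j\preceq qI$ and $\sum_jB_jB_j^\dag\preceq qI$. One can compute a list of $d^{O(q\eps^{-2}\log d)}$ rational vectors $w\in\mathbb C^r$ such that every $\ket\psi$ has a listed $w$ with
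\[
\sum_j|\bra\psi B_j\ket\psi-w_j|^2\le\eps^2 .
\]
The time is $d^{O(q\eps^{-2}\log d)}$ times a polynomial in the input length.
\end{lemma}
\begin{proof}
Write $B_j=C_{2j-1}+\mathrm iC_{2j}$ with Hermitian $C_i$. Then $\sum_iC_i^2=\frac12\sum_j(B_j^\dag B_j+B_jB_j^\dag)\preceq qI$. Let $\sigma$ range over a four-wise independent multiset in $\{\pm1\}^{2r}$, and put $G_\sigma=\sum_i\sigma_iC_i$. Note that $\mathbb EG_\sigma^2\preceq qI$.

Put $h=\eps/(16q)$. Call each matrix $\pm hG_\sigma-h^2G_\sigma^2$ a \emph{step}; there are $\poly(d)$ of them. For every sum $H$ of at most $\lceil128q\eps^{-2}\ln d\rceil$ steps, let $\rho_H=e^H/\tr e^H$. List a rational vector within distance $\eps/2$ of $(\tr B_j\rho_H)_j$. Since $\|H\|\le\poly(d,q,1/\eps)$, this takes the stated time.

Fix $\ket\psi$, and call $H$ \emph{bad} if $\sum_j|\bra\psi B_j\ket\psi-\tr B_j\rho_H|^2>\eps^2/4$. It suffices to show that some enumerated $H$ is not bad. The potential
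\[
V(H)=\ln\tr e^H-\bra\psi H\ket\psi
\]
is nonnegative, and $V(0)=\ln d$. We show that if $H$ is bad, then some step lowers $V$ by at least $\eps^2/(128q)$. This can happen at most $128q\eps^{-2}\ln d$ times in succession, which proves the lemma.

For all real $x$ we have $e^{x-x^2}\le1+x+x^2$. For $x\ge-\frac12$ this follows from $\ln(1+x)\ge x-x^2$. For $x<-\frac12$ the left side is below $e^{-3/4}<\frac34$, and the right side is at least $\frac34$. With the Golden--Thompson inequality, every Hermitian $G$ therefore satisfies
\begin{equation}\label{eq:mw}
V(H+hG-h^2G^2)-V(H)\le-h\tr[G(\op\psi\psi-\rho_H)]+h^2\tr[G^2(\op\psi\psi+\rho_H)].
\end{equation}
Let $x_\sigma=\tr[G_\sigma(\op\psi\psi-\rho_H)]$. If $H$ is bad, then $\mathbb Ex_\sigma^2>\eps^2/4$. Four-wise independence gives $\mathbb Ex_\sigma^4\le3(\mathbb Ex_\sigma^2)^2$, so H\"older's inequality gives
\[
\mathbb E|x_\sigma|\ge(\mathbb Ex_\sigma^2)^{3/2}(\mathbb Ex_\sigma^4)^{-1/2}\ge\eps/4 .
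\]
In~\eqref{eq:mw} take $G=\pm G_\sigma$ with the sign of $x_\sigma$. The average of the right side is at most $-h\eps/4+2h^2q=-\eps^2/(128q)$.
\end{proof}

\begin{lemma}\label{lem:cube}
For $\eta\in\{\frac12,\frac14,\dots\}$, the value $F$ can be approximated within $\eta$ in time $2^{O(d^{1/3}\eta^{-4/3}\log^2d)}\poly(\ell)$.
\end{lemma}
\begin{proof}
Put $\eps=\eta/12$. If $d\eps^2\le1$, use Corollary~\ref{cor:spec} with $N=1+\lceil\sqrt d/\eps\rceil$. This is fast enough, since $\sqrt d/\eps\le d^{1/3}\eps^{-4/3}$ in that range. Assume now that $d\eps^2>1$.

\emph{Rational Kraus operators.} The columns of the square root of the Choi matrix of $\EEE$, reshaped into $d\times d$ matrices, are $d^2$ Kraus operators of $\EEE$. They can be approximated in polynomial time, by Lemma~\ref{lem:synth} and the bound $\|J^{1/2}-J'^{1/2}\|\le\|J-J'\|^{1/2}$ for $J,J'\succeq0$. Round them and shrink them slightly. This gives a trace-nonincreasing map with rational Kraus operators whose function $f$ differs from the original by at most $\eps$. In the rest of the proof, $\EEE=\{E_j\}$ and $F$ refer to this map.

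\emph{The split.} Let $q=\lceil(d\eps^2)^{1/3}\rceil$, and put
\[
R=\EEE(I)\,(\EEE(I)+qI)^{-1},\qquad A_j=RE_j,\qquad B_j=(I-R)E_j .
\]
Then $0\preceq R\preceq I$. Every eigenvalue $x$ of $\EEE(I)$ satisfies $x/(x+q)^2\le1/(4q)$, and these eigenvalues sum to at most $d$. Hence
\begin{equation}\label{eq:split}
\|R\|_2^2\le\frac d{4q},\qquad\sum_jB_j^\dag B_j\preceq I,\qquad
\sum_jB_jB_j^\dag=(I-R)\EEE(I)(I-R)\preceq\frac q4I .
\end{equation}
Apply Lemma~\ref{lem:cover} to the $B_j$. For each listed $w$, define
\[
\KKK_w=\big\{\sqrt{1+\eps}\,(A_j+w_jI)\big\}_j\ \cup\ \big\{\sqrt{1+1/\eps}\,(B_j-w_jI)\big\}_j .
\]
The matrix of $\KKK_w$ is rational.

\emph{The minimum is almost preserved.} We have $E_j=(A_j+w_jI)+(B_j-w_jI)$ and $|a+b|^2\le(1+\eps)|a|^2+(1+1/\eps)|b|^2$. So $F\le F(\KKK_w)$ for every $w$. Conversely, let $\ket\psi$ attain $F$, and take the $w$ that Lemma~\ref{lem:cover} provides for it. By the triangle inequality in $\mathbb C^{d^2}$,
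\[
f_{\KKK_w}(\psi)\le(1+\eps)(\sqrt F+\eps)^2+(1+1/\eps)\eps^2\le F+9\eps .
\]
Thus $F\le\min_wF(\KKK_w)\le F+9\eps$.

\emph{The error term is small.} Let $\ket\psi$ and $w$ be arbitrary. The shifts $\pm w_jI$ do not affect $\Gamma$, because $P_\psi\ket\psi=0$. Therefore
\[
\Gamma_{\KKK_w}(\psi)=(1+\eps)\,\Gamma_{\{A_j\}}(\psi)+(1+1/\eps)\,\Gamma_{\{B_j\}}(\psi).
\]
Cauchy--Schwarz and~\eqref{eq:split} give $\|\Gamma_{\{B_j\}}(\psi)\|_1\le\sqrt q/2$. For the other term, let $V_1$ have the columns $E_j\ket\psi$ and let $V_2$ have the columns $E_j^\dag R\ket\psi$. Then $\|V_1\|_2\le1$. Also $V_2V_2^\dag=\sum_jE_j^\dag R\op\psi\psi RE_j\preceq I$, so $\|V_2\|\le1$. Consequently
\[
\|\Gamma_{\{A_j\}}(\psi)\|_1=\|P_\psi RV_1V_2^{\mathsf T}P_\psi^{\mathsf T}\|_1
\le\|R\|_2\,\|V_1\|_2\,\|V_2\|\le\tfrac12\sqrt{d/q}.
\]
Altogether $\|\Gamma_{\KKK_w}(\psi)\|_1\le\sqrt{d/q}+\sqrt q/\eps$.

\emph{The estimate.} Take $N=1+\lceil\sqrt{d/q}/\eps+\sqrt q/\eps^2\rceil$. Lemma~\ref{lem:argmax} gives
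\[
F-\eps\le\min_w\mu_N(\KKK_w)\le F+9\eps .
\]
Output this minimum, computed within $\eps$. Including the initial rounding, the error is at most $11\eps<\eta$. Since $(d\eps^2)^{1/3}\le q\le2(d\eps^2)^{1/3}$, both $N$ and $q/\eps^2$ are $O(d^{1/3}\eps^{-4/3})$. The time is $d^{O(q\eps^{-2}\log d)}d^{O(N)}\poly(\ell)$, as claimed.
\end{proof}

\subsection{Deciding the fidelity quantifier}

\begin{theorem}[Decision time]\label{thm:main}
There is a deterministic algorithm with the following properties. Its input is a QMC over an explicit number field, a state $s$, a formula $\QQ_{\sim\tau}[\phi]$, and the sets of states satisfying the state subformulas of $\phi$. It always terminates, and decides exactly whether $s\models\QQ_{\sim\tau}[\phi]$. If $\tau<1$ and $\gamma>0$, its running time is at most $\poly(\ell)$ times the least of
\[
\textup{(a)}\ \ 2^{O((\kappa-\tau^2)/\gamma)},\qquad
\textup{(b)}\ \ d^{\,O\left(1+\sqrt{(1-\tau^2)(\kappa-\tau^2)}/\gamma\right)},\qquad
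\textup{(c)}\ \ 2^{O(d^{1/3}\gamma^{-4/3}\log^2d)} .
\]
\end{theorem}
\begin{proof}
It suffices to find the sign of $F-\theta$. One procedure always does so, following~\cite{XFMD21}. Introduce real variables for $\chi$, for the coordinates of $\ket\psi$, and for the values of the gates in the circuit of Lemma~\ref{lem:synth}. Then $F\le\theta$ and $F<\theta$ become existential sentences over the reals of length $\poly(\ell)$, and such sentences are decidable. If $\tau=1$, we use this procedure alone.

Let $\tau<1$. Then $\kappa-\theta\ge1-\theta\ge2^{-\ell}$, so we can compute in polynomial time a rational $\nu$ with $\kappa-\theta\le\nu\le2(\kappa-\theta)$. Call a procedure an \emph{$\eta$-test} if it reports ``$F>\theta$'', ``$F<\theta$'' or nothing, every report is true, and it makes a report whenever $\gamma\ge4\eta$. We construct three such tests.

(a) Let $\xi=\min\{1,\eta/(2\nu)\}$. If $F\ge\theta$, then $1+\kappa-2F\le2\nu$. By Lemmas~\ref{lem:round} and~\ref{lem:search},
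\begin{equation}\label{eq:test}
\text{if $F\ge\theta$ and Algorithm~\ref{alg} returns a state, then }F\le c+2\eta .
\end{equation}
Run the algorithm with $c=\theta$, and report $F>\theta$ if it returns \textsf{none}. Run it with $c=\theta-3\eta$, and report $F<\theta$ if it returns a state. The first report is true by Lemma~\ref{lem:search}, and the second by~\eqref{eq:test}. If $F\ge\theta+4\eta$, then \eqref{eq:test} forces the first report. If $F\le\theta-4\eta$, then Lemma~\ref{lem:search} forces the second. The cost is $2^{O(\nu/\eta)}\poly(\ell,\log\frac1\eta)$.

(b) Let $N=1+\lceil\sqrt{(1-\theta)\nu}/\eta\rceil$, and compute $y$ within $\eta$ of $\mu_N(\EEE)$. By Corollary~\ref{cor:spec}, we always have $y\le F+\eta$, and $F\ge\theta$ implies $y\ge F-2\eta$. Report $F>\theta$ if $y>\theta+\eta$, and $F<\theta$ if $y<\theta-2\eta$. These two inequalities for $y$ show that this is an $\eta$-test. The cost is $d^{O(N)}\poly(\ell,\log\frac1\eta)$.

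(c) Compute $y$ within $\eta$ of $F$ by Lemma~\ref{lem:cube}. If $|y-\theta|>\eta$, report the sign of $y-\theta$.

For each test, run a loop over $\eta=\frac12,\frac14,\dots$. Interleave the three loops with the first procedure, and stop at the first answer. If $\gamma>0$, each loop answers within $\log_2(8/\gamma)$ rounds, all with $\eta>\gamma/8$. Moreover $\log_2(1/\gamma)\le\ell+\log_2((1-\theta)/\gamma)$. So the factors polynomial in $\log(1/\gamma)$ are absorbed by each of the three bounds.
\end{proof}

Applying the theorem to each state and each quantifier, from the innermost outwards, gives the following. The unital case uses Example~\ref{ex:kappa}.

\begin{corollary}
Consider a QMC over an explicit number field and a QCTL formula whose thresholds are all below $1$. Let $\eps>0$.
\begin{enumerate}
\item If every fidelity quantifier has margin at least $\eps$ at every state, the formula is checked in time $2^{O(d^{1/3}\eps^{-4/3}\log^2d)}\poly(\ell)$.
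\item If the QMC is unital and every quantifier $\QQ_{\sim\tau}$ has margin at least $\eps(1-\tau^2)$ at every state, the formula is checked in time $2^{O(1/\eps)}\poly(\ell)$.
\end{enumerate}
\end{corollary}

\section{Lower Bounds}\label{S6}

One transition is enough for all our lower bounds. Given a trace-nonincreasing $\EEE$ with a rational matrix, take three states with
\[
Q(s_0,s_1)=\EEE,\qquad Q(s_0,s_2)(\rho)=(\tr\rho-\tr\EEE(\rho))\,I/d .
\]
Make $s_1$ and $s_2$ absorbing, and label only $s_1$ with $\ok$. Then $\Delta(\nxt\ok)=\EEE$ at $s_0$. We call the question whether $s_0\models\QQ_{\le\tau}[\nxt\ok]$ the \emph{one-step problem}.

Our first result sharpens the NP-hardness in~\cite{Joh12}. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals.

\begin{theorem}[Exact complexity]
The one-step problem is $\exists\mathbb R$-complete, even for $\kappa=1$ and $\tau=0$.
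\end{theorem}
\begin{proof}
Membership was shown at the start of the proof of Theorem~\ref{thm:main}. It is $\exists\mathbb R$-hard to decide whether integer polynomials of degree at most two in $x_1,\dots,x_n$ have a common zero in the unit ball~\cite[Lemma~3.9]{Sch13}. Homogenize them to quadratic forms with a variable $x_0$, and add the form $x_0^2-\sum_{i=1}^{n+1}x_i^2$. These forms have a common nonzero real zero exactly when the original instance is positive.

Let $d=n+2$. As Kraus operators take the symmetric matrices of the forms and all matrices $\op ab-\op ba$. Scale them by a common rational factor so that $\sum_jE_j^\dag E_j=\sum_jE_jE_j^\dag\preceq I$. The expectations of the antisymmetric matrices all vanish exactly when $\ket\psi$ is real up to a phase. Hence $F=0$ exactly when the forms have a common nonzero real zero.
\end{proof}

ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$~\cite{IPZ01}. Gap-ETH~\cite{Din16,MR17} asserts the same, for some constant $\eps_0>0$, under the promise that the formula is either satisfiable or has at least $\eps_0m$ clauses violated by every assignment.

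\begin{theorem}[Time lower bounds]
The one-step problem has no deterministic algorithm with any of the following running times.
\begin{enumerate}
\item Under ETH: $2^{o(d)}\poly(\ell)$, even for $\kappa=1$ and $\gamma>0$.
\item Under Gap-ETH: $2^{o(1/\gamma)}\poly(\ell)$, even for $\kappa=1$. Under ETH: $2^{O(\gamma^{-c})}\poly(\ell)$ with a constant $c<1$, even for $\kappa=1$.
\item Under ETH: $\poly(\ell)$, even for $\tau=1/200$ and $\gamma\ge10^{-5}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Given a 3-CNF formula with $m\ge2$ clauses, form the usual graph on its $d\le3m$ literal occurrences. Two occurrences are adjacent if they share a clause or contradict each other. The independence number $\alpha$ is the largest number of clauses that can be satisfied together. Let $A$ be the adjacency matrix and $D$ the maximum degree.

Take the Kraus operators $\op ab/\sqrt{D+1}$ for all ordered pairs of equal or adjacent vertices. This map has a rational matrix, is trace-nonincreasing, and has $\kappa=1$. With $p_a=|\langle a|\psi\rangle|^2$, we have $f(\psi)=p^{\mathsf T}(I+A)p/(D+1)$. The Motzkin--Straus theorem~\cite{MS65} states that the minimum of $p^{\mathsf T}(I+A)p$ over probability vectors is $1/\alpha$. Hence
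\[
F=\frac1{(D+1)\alpha}.
\]
Choose a rational $\tau$ whose square lies strictly between the values for $\alpha=m$ and $\alpha=m-1$. The one-step problem then decides satisfiability.

(2) Start from a gap instance. We may assume that each variable occurs a bounded number of times, at the cost of constant factors in $m$ and $\eps_0$~\cite{PY91}. Then $D=O(1)$. Put $F_0=1/((D+1)m)$. Either $F=F_0$ or $F\ge(1+\eps_0)F_0$. Choose a rational $\tau$ with $\tau^2/F_0\in[1+\eps_0/3,1+2\eps_0/3]$. Then $1/\gamma=O(m)$, which proves the claim under Gap-ETH. For the claim under ETH, first apply the quasi-linear PCP theorem~\cite{Din07}. It turns a formula with $m$ clauses into a gap instance with $m(\log m)^{O(1)}$ clauses.

(3) Harrow and Montanaro~\cite{HM13} map a 3-CNF formula with $m$ clauses to an operator $0\preceq M\preceq I$ on $\mathbb C^n\otimes\mathbb C^n$, where $n=2^{\sqrt m(\log m)^{O(1)}}$, in time $\poly(n)$. The maximum of $\bra{u,v}M\ket{u,v}$ over product states is $1$ if the formula is satisfiable, and at most $\frac12$ otherwise.

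Let $\h=\mathbb C\oplus\mathbb C^n\oplus\mathbb C^n\oplus(\mathbb C^n\otimes\mathbb C^n)$, with projectors $\Pi_0,\dots,\Pi_3$ onto the summands. Write $\psi=(z,u,v,w)$ and $p_i=\|\Pi_i\psi\|^2$. For $j=1,\dots,n$, define
\[
K_j(z,u,v,w)=\big(v_j,\,-(I\otimes\bra j)Mw,\,0,\,0\big).
\]
Then $\sum_j\|K_j\psi\|^2=\|v\|^2+\|Mw\|^2\le\|\psi\|^2$. So the operators $K_j/2$ and $(\Pi_0-\Pi_i)/2$, $i=1,2,3$, define a trace-nonincreasing map. It satisfies
\begin{equation}\label{eq:bss}
4f(\psi)=\|z^*v-(u^\dag\otimes I)Mw\|^2+\sum_{i=1}^3(p_0-p_i)^2 .
\end{equation}

If the formula is satisfiable, $M$ fixes a product $u_0\otimes v_0$ of unit vectors. Then $f$ vanishes at $\frac12(1,u_0,v_0,u_0\otimes v_0)$.

Otherwise $M^2\preceq M$ gives $\|M(u\otimes v')\|^2\le p_1/2$ for every unit vector $v'$. Hence $\|(u^\dag\otimes I)Mw\|\le\sqrt{p_1p_3/2}$. Suppose that $|p_0-p_i|\le0.02$ for all $i$. Then $p_0\ge0.235$, and the norm in~\eqref{eq:bss} is at least
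\[
\sqrt{p_0p_2}-\sqrt{p_1p_3/2}\ge(p_0-0.02)-(p_0+0.02)/\sqrt2>0.02 .
\]
So some term of~\eqref{eq:bss} always exceeds $0.02^2$, and $\sqrt F\ge0.01$.

Finally, replace $M$ by a rational contraction within $10^{-3}$ of it. By~\eqref{eq:bss}, this changes $\sqrt F$ by less than $10^{-3}$. The two cases become $\sqrt F\le0.001$ and $\sqrt F\ge0.009$, so $\tau=1/200$ separates them with $\gamma\ge10^{-5}$. A polynomial-time algorithm would decide satisfiability in time $\poly(n)=2^{o(m)}$.
\end{proof}

\section{Conclusion}\label{S7}

We have bounded the cost of the fidelity quantifier in terms of its margin. For thresholds below $1$ and a fixed positive margin, it is decided in time $2^{\tilde O(d^{1/3})}\poly(\ell)$ on every QMC over an explicit number field, and in polynomial time when $\|\EEE(I)\|$ is bounded. The worst case over all margins remains exponential, as it must under ETH. The constants in Algorithm~\ref{alg} are large, and we have not implemented it.

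The following questions remain open.
\begin{itemize}
\item Can the exponent $d^{1/3}$ be lowered at a fixed margin?
\item Can bounds (a) and (b) of Theorem~\ref{thm:main} be merged into $2^{\tilde O(\sqrt\kappa/\gamma)}\poly(\ell)$?
\item Does the branching method, with tuned constants, outperform quantifier elimination on protocols of realistic size?
\end{itemize}

\end{document}
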